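# Partitioning Orders Among Pickers: Below Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online shopping service must divide a store's orders among its pickers without splitting any order. Gollapudi, Kumar, Panigrahi, and Panigrahy (CIKM 2017) modeled this task as the balanced traveling $k$-salesperson problem. The items, which lie in a metric space, must be covered by at most $k$ tours of minimum total length, so that each tour has at least $\ell$ items and each order lies on one tour. They gave a 4-approximation. We give a randomized polynomial-time 1.9998-approximation, with $k$ and $\ell$ part of the input and all constraints met exactly. If every order has at least $\ell$ items, and in particular if $\ell=1$, the factor improves to $5/3+\varepsilon$ for any fixed $\varepsilon>0$.

**CCS CONCEPTS** • Theory of computation → Approximation algorithms analysis

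**KEYWORDS** Vehicle routing; Order partitioning; Primal-dual method; $T$-joins

## 1 INTRODUCTION

A store that fills online orders employs pickers to collect items from its shelves. An order is shipped as a unit, so one picker should collect all of it. The number of pickers is limited, and a picker is worth engaging only for a sufficiently long list. Subject to these rules, the store wants to minimize the total distance walked.

Gollapudi et al. [12] introduced this problem and approximated it within a factor of 4. They build one forest for the orders and the list sizes, and another for the number of pickers, and then double both. One factor of 2 is lost by treating the constraints separately, and another by doubling.

**Our work.** We remove the first loss and part of the second. Our main result (Theorem 4.1) is a randomized 1.9998-approximation for the same problem. When the lower bound on list sizes is vacuous, we obtain $5/3+\varepsilon$.

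We turn the bounds on list sizes and on the number of pickers into penalties for omitting edges of a single forest. One $T$-join computation then both corrects parities and decides which edges to omit. An interpolation step restores the bound on the number of pickers. This already gives $2+\varepsilon$.

To go below 2, we run the algorithm with two settings of a parameter. Both analyses can be nearly tight only if the optimum consists mostly of tours that shuttle between two small clusters. A third algorithm does well in that case.

The contribution is theoretical. The running time is a polynomial of very large degree, we report no experiments, and we do not treat the objective of minimizing the longest tour.

## 2 RELATED WORK

We know of no earlier improvement on the factor 4 for the full problem, but special cases have been studied. With only the order constraints, it is the Steiner multicycle problem [9]. With only the size constraint, Goemans and Williamson [11] give a factor of 2. More generally, if the number of tours is unrestricted, doubling the primal-dual forest gives a factor of 2 [12, Lemma 6.7]. The multiple-depot TSP is also a special case: take $\ell$ larger than the number of clients and replace each depot by an order of $\ell$ coincident items. For that case, Zhao, Liu, and Xiao [18] recently obtained $1+1/\sqrt2$, which our general bound does not improve.

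Next, we list the ideas we borrow. Moat growing is from [1, 11], and growth with deadlines appears in [15]. Prolonged growth and special treatment of pairs of moats are central to the better-than-2 algorithms for Steiner forest [2, 13]. Bounding a $T$-join by a mixture of a tree and a feasible solution is standard for path TSP [3], and edges are deleted during parity correction in [16, 17]. Our repair step is the greedy heuristic of [14].

Interpolating between primal-dual solutions, and guessing a few vertices to make the error small, follow work on $k$-MST [4, 10]. Our patching of two joins is the "gasoline" argument of [6]. Carving balls with exponential radii is as in [5].

## 3 PRELIMINARIES

### 3.1 Background and problem formulation

An instance of the *balanced traveling $k$-salesperson* ($k$-BTSP) problem has a set $V$ of items, a rational metric $d$ on $V$ (zero distances are allowed), a partition of $V$ into *color classes* (the orders), and integers $k\ge1$ and $1\le\ell\le|V|$. We must partition $V$ into at most $k$ tours of minimum total length. Each tour must be a union of color classes and have at least $\ell$ items. A tour on one item has length 0, and a tour on two items uses its edge twice.

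For a multigraph $H$ on $V$, let $d(H)$ be its length, $\kappa(H)$ its number of components, and $\mathrm{odd}(H)$ its set of odd-degree vertices. By shortcutting, it suffices to find $H$ with $\mathrm{odd}(H)=\emptyset$ whose components satisfy the constraints. A *$T$-join* is an edge set $J$ with $\mathrm{odd}(J)=T$. We use two known results.

**Fact 3.1** ([8]). *A minimum-weight $T$-join can be found in polynomial time for arbitrary rational weights. For nonnegative weights, its weight is at most that of any vector $x\ge0$ with $x(\delta(S))\ge1$ whenever $|S\cap T|$ is odd.*

**Fact 3.2** ([7]). *Consider a graph with nonnegative edge lengths and an efficiently recognizable family of vertex sets that is closed under taking nonempty subsets. The shortest edge set with an edge leaving every set of the family can be approximated within $3/2$ in polynomial time.*

### 3.2 A framework with small cells

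We will reduce $k$-BTSP to *cell instances*. A cell instance has $n$ vertices in a metric space, bounds $k\le n$ and $\ell$, parameters $\Delta,\theta>0$ and $q$, and the following data.

- The vertices are partitioned into *cells* of diameter at most $\Delta$. The edges are the pairs of vertices within a cell.
- Vertices have nonnegative integer weights. A set is *heavy* if its weight is at least $\ell$, and *light* otherwise.
- Some pairs within cells are *demand pairs*.
- There are at most $q$ *portal pairs*, whose two ends may coincide. Each portal is heavy by itself. The ends of a portal pair are linked by a chain of demand pairs, each at distance at most $2\theta$.

Let $T$ be the set of vertices that occur an odd number of times in the portal pairs. A *solution* is a multigraph $H$ with $\mathrm{odd}(H)=T$ that connects every demand pair and has at most $k$ components, all heavy. We assume that one exists, so there are at most $k$ cells and each is heavy. We write $a\lesssim b$ for $a\le b+O(\Delta+q\theta)$, with an absolute constant.

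The *radius* $r_v$ is the least $\rho\ge0$ such that $v$ lies in a heavy component of the graph formed by the demand pairs and the edges of length at most $\rho$. Thus $r_v\le\Delta$, and the ends of a demand pair have equal radii. For an edge $uv$ we have $r_u\le\max(d(u,v),r_v)$, so
$$r_u>r_v\ \Longrightarrow\ d(u,v)\ge r_u. \tag{1}$$

## 4 ALGORITHMS

We first describe the building blocks for a cell instance. All ties are broken by fixed rules.

**Repair.** Given $H$, scan the edges by nondecreasing length. Add two copies of an edge if it joins two different components, at least one of them light. Call the result $\widehat H$. All its components are heavy.

**Moat growing.** Fix $w\in\{4/3,3/2\}$ and $\tau\in[0,\Delta]$. The number $\mu=2w\tau$ serves as the price of a component. Time $t$ runs from 0, and each edge carries a load, initially 0. An edge is *tight* once its load reaches its length. The *moats* are the components of the tight edges. At time $t$:

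- a vertex $v$ is *live* if $t<\max(\tau,r_v/w)$;
- a vertex is *awake* if it is live or has a demand partner in another moat;
- a moat is *open* if it contains an awake vertex that is not live;
- a vertex *grows* if it is live or lies in an open moat.

The load of every non-tight edge rises at rate $1/n$ plus the number of its growing ends. The term $1/n$ makes the process continuous in $\tau$.

An awake vertex has been awake and growing since time 0. Hence two vertices of a cell that are awake at time $t$, and at distance at most $2t$, share a moat. In particular, no vertex is awake from time $\Delta$ on.

**A linear objective.** Let $\pi$ be an ordering of the edges. A time is *regular* for $\pi$ if the edges tight at that time form a prefix of $\pi$. We say that $\pi$ *fits* $\tau$ if the irregular times have measure at most $\Delta/n$.

Let $X$ be the spanning forest that Kruskal's rule builds from $\pi$, rooted at a fixed vertex of each cell. At a regular time, each moat is a subtree of $X$. Let $E$ be the union of the $X$-paths between demand pairs.

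At each regular time we assign *arrows* to the live vertices. In each open moat, choose an awake vertex that is not live as its *anchor*. The arrow of a live vertex in an open moat is the first edge of its $X$-path to the anchor. The arrow of any other live vertex is the edge to its parent, if it has one. At irregular times there are no arrows.

A live vertex is *missed* by $H$ if it has no arrow or its arrow is not in $H$. Let $\mathrm{miss}_t(H)$ count these vertices, and put
$$L(H)=d(H)+2w\int_0^\infty \mathrm{miss}_t(H)\,dt .$$
The second term is at most $4n\Delta$. It equals a constant plus a nonnegative penalty $p_e$ for each edge $e$ absent from $H$.

A *candidate for $E$* is a multigraph $H\supseteq E$ with $\mathrm{odd}(H)=T$ and multiplicities at most 2. An *optimum for $(E,L)$* is a candidate minimizing $L$. An edge $e$ of odd multiplicity costs $d_e$. With even multiplicity, its best cost is $2d_e$ if $e\in E$, and $\min(2d_e,p_e)$ otherwise. So Fact 3.1 finds an optimum.

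**The algorithm Sweep$(w)$.** Let $H_\tau$ be the optimum obtained by ordering the edges by the times they become tight.

1. If $\kappa(\widehat H_0)\le k$, return $\widehat H_0$. If $\kappa(\widehat H_\Delta)>k$, join components of $\widehat H_\Delta$ by doubled edges until $k$ remain, and return the result.
2. Otherwise, bisect to find $\tau^-<\tau^+$ with $\kappa(\widehat H_{\tau^-})>k\ge\kappa(\widehat H_{\tau^+})$ and $\tau^+-\tau^-\le\Delta/(n(2n+1)^{n^2})$.
3. Bubble-sort the ordering for $\tau^-$ into the ordering for $\tau^+$, defining all arrows from the run with $\tau^-$. Start a list with $H_{\tau^-}$. For each two consecutive orderings, with data $(E,L)$ and $(E',L')$, append the optima for
$$\bigl(E\cap E',\ (1-j/n)L+(j/n)L'\bigr),\qquad j=0,\dots,n,$$
and then the optimum for $(E',L')$. End the list with $H_{\tau^+}$.
4. Between consecutive graphs of the list, insert the intermediate graphs of Lemma 5.3. If a graph leaves some demand pair disconnected, add two copies of the edge joining one such pair. Repair every graph, and return the shortest result with at most $k$ components.

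**The cell algorithm.** Return the best of Sweep$(4/3)$, Sweep$(3/2)$, and the following third solution.

Contract the demand pairs and apply Fact 3.2 to the light sets in each cell, obtaining an edge set $Z$. Make the edges of $Z$ additional demand pairs, give them length 0, and take shortest-path distances within cells. Run Sweep$(4/3)$ on this instance and expand its edges into shortest paths. Finally, use each edge of $Z$ once if its multiplicity is odd, and twice otherwise.

The overall algorithm applies the cell algorithm to the instances produced in Section 5.4 and keeps the best feasible result. In Section 5 we prove the following.

**Theorem 4.1.** *There is a randomized polynomial-time algorithm for metric $k$-BTSP that always returns a feasible solution. With probability at least $1-2^{-|V|}$, its total length is at most $1.9998$ times the optimum. If every color class has at least $\ell$ items, the factor can be replaced by $5/3+\varepsilon$ for any fixed $\varepsilon>0$.*

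**Computational complexity.** A run of moat growing has $O(n^2)$ events, whose times have polynomial bit length. Sweep uses polynomially many runs and $T$-join computations. Thus the cell algorithm is deterministic and polynomial. Only the reduction uses randomness.

## 5 THEORETICAL ANALYSIS

Fix a solution $H^*$ of a cell instance. Add a *virtual edge* of length $2\theta$ for each portal pair with distinct ends. This makes all degrees even and does not change the components. Fix an Euler walk of each component, and call these at most $k$ closed walks the *tours*. Their total length $D$ is at most $d(H^*)+2q\theta$.

For a run of moat growing, let $n_C(t)$ be the number of moats that contain an awake vertex of the tour $C$. Define
$$I(C)=2\int_0^\infty n_C(t)\,dt-2\tau,\qquad U_w(\tau)=\Bigl(1-\frac w2\Bigr)D+w\sum_C I(C).$$
We first show that Sweep achieves $U_w(\tau)$ for some $\tau$, and then bound this quantity.

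### 5.1 The sweep

**Lemma 5.1.** *If $H$ connects all demand pairs, then $d(\widehat H)+\mu\kappa(\widehat H)\le L(H)$. For any $H$, adding one edge to $H$ changes $\kappa(\widehat H)$ by at most 2.*

*Proof.* Following arrows never leads around a cycle. So a component $K$ of $H$ whose vertices are all live contains a missed vertex. With $r_K=\min_{v\in K}r_v$, this gives
$$L(H)\ge d(H)+\sum_K\max(\mu,2r_K).$$

During the repair, no scanned edge leaves a light component. After the edges of length at most $\rho$ have been scanned, every vertex of a light component therefore has radius greater than $\rho$. Each later addition reduces the number of light components. Hence the $j$-th longest added edge is no longer than the $j$-th largest $r_K$. Each addition also removes one component, and the first claim follows.

For the second claim, consider the laminar family of components of the graphs $H+\{\text{first } i \text{ scanned edges}\}$, $i\ge0$. The repair never merges two heavy components, and its light components are those of these graphs. So $\kappa(\widehat H)$ is the number of minimal heavy sets in the family. Adding an edge $ab$ does not affect the members that avoid $a$ and $b$. In either family, at most two minimal heavy sets meet $\{a,b\}$. ∎

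Suppose $\pi$ and $\pi'$ differ by transposing two adjacent edges. Then their forests satisfy $X'=X$ or $X'=X-f+e$, where $e$ and $f$ are the transposed edges.

**Lemma 5.2.** *Let $\pi$ and $\pi'$ fit $\tau$, and be equal or differ by one adjacent transposition. Then some candidate $H$ for $E\cup E'$ has $\max(L(H),L'(H))\lesssim\mu k+U_w(\tau)$.*

*Proof.* Call two vertices *paired* if they form a demand pair, or if they lie on the same tour and at some time are awake in the same moat. Paired vertices stay awake until they share a moat, which happens by time $\Delta$.

Let $W\supseteq E$ be the union of the $X$-paths between paired vertices. Choose $t^\circ\in[\Delta,4\Delta]$ regular for both orderings. All edges of $W$ are tight at time $t^\circ$. We first treat the case $\pi=\pi'$.

*The forest.* Let $g_t(W)$ be the number of growing ends of non-tight edges of $W$. We claim that at every regular time
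$$g_t(W)+2\,\mathrm{miss}_t(W)\le2\sum_C n_C(t). \tag{2}$$

Define the *nodes* to be the open moats and the components of $W$ inside the other moats, including single vertices. These are disjoint subtrees of $X$, so the non-tight edges of $W$ form a forest on them. A node is *active* if it contains an awake vertex. Every growing vertex lies in an active node.

A node of degree one contains an end of a pair that does not yet share a moat, so it is active. Thus in a tree with $a\ge1$ active nodes, the inactive nodes have degree at least two, and the degrees of the active nodes sum to at most $2a-2$.

Such a tree corresponds to a subtree of $X$. A missed vertex in it that lies outside the open moats must be the top vertex of this subtree. Hence the left side of (2) is at most twice the number of active nodes plus twice the number of missed vertices in open moats.

Now let a moat contain awake vertices of $j$ tours. These vertices lie in at most $j$ components of $W$ inside the moat. If the moat is not open, it has at most $j$ active nodes. If it is open, it is a single node. Each of those components then has at most one missed vertex, the one nearest the anchor, and the anchor's component has none. In both cases the moat contributes at most $2j$, which proves (2).

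The length of an edge equals its load when it becomes tight. The rate $1/n$ and the irregular times contribute $O(\Delta)$ in total. Integrating (2) gives
$$w\,d(W)+2w\int\mathrm{miss}_t(W)\,dt\lesssim\mu k+w\sum_C I(C). \tag{3}$$

*The parities.* Let $T'=\mathrm{odd}(W)\triangle T$ and $x=(w-1)\chi^W+(1-w/2)\chi^{H^*}$. Consider a set $S$ with $|S\cap T'|$ odd.

- If $|S\cap T|$ is odd, then $H^*$ crosses $S$, and $S$ separates a portal pair. So $W$ crosses $S$ a positive even number of times. Thus $x(\delta(S))\ge 3w/2-1\ge1$.
- If $|S\cap T|$ is even, then $W$ crosses $S$ an odd number of times and $H^*$ an even number of times. Three crossings of $W$ give $3(w-1)\ge1$. If there is only one, then $S$ separates two paired vertices. So $H^*$ crosses $S$ at least twice, which gives $(w-1)+(2-w)=1$.

By Fact 3.1, some $T'$-join $J$ has $d(J)\le(w-1)d(W)+(1-w/2)D$. By (3), $H=W+J$ is the required candidate.

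*Two orderings.* If $X=X'$, or if $e$ and $f$ are not tight at time $t^\circ$, then $W$ is the same for both orderings, and the same $H$ works.

Otherwise the cycle of $X+e$ is tight at time $t^\circ$. Declare the ends of $e$ paired as well, and add two copies of $e$ to $H^*$ in the definition of $x$. There are now at most two inactive leaves, so (2) holds with an extra 2 on the right. Since nothing grows after time $\Delta$, (3) still holds, and the parity argument costs $O(\Delta)$ more.

The set $W'=W+e-f$ is what the same construction gives for $X'$ when the ends of $f$ are paired. So (3) also holds for $W'$ with the arrows of $\pi'$. Take $H=W+J$, adding two copies of $e$ if it is absent. Then $H\supseteq W\cup W'$ and $d(W)\le d(W')+\Delta$, so both bounds follow. ∎

**Lemma 5.3.** *Let $H,H'$ be candidates for an edge set $E$, and let $L$ be a convex combination of objectives. In polynomial time we can find a sequence of multigraphs from $H$ to $H'$, consecutive ones differing in $O(1)$ edges. Each contains $E$, has odd set $T$, and has objective at most $\max(L(H),L(H'))+\Delta$.*

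*Proof.* In $H$ and $H'$, switch the edges of even multiplicity, one at a time, to their cheaper permitted multiplicity. The resulting graphs are determined by their $T$-joins $J$ and $J'$, and changing the parity of an edge changes $L$ by a fixed amount.

Decompose $J\triangle J'$ into cycles, and switch them in increasing order of total change. Between cycles, $L$ is at most the larger of its initial and final values. Within a cycle, subtract the average change from each edge's change, and start after the largest partial sum. Then every partial sum of the actual changes is at most the larger of 0 and the cycle's total.

A partly switched cycle leaves two vertices of one cell with the wrong parity. One extra edge, of length at most $\Delta$, corrects this. ∎

**Lemma 5.4.** *Sweep$(w)$ returns a solution of length $\lesssim U_w(\tau)$ for some $\tau\in[0,\Delta]$.*

*Proof.* By Lemmas 5.1 and 5.2, $d(\widehat H_\tau)+\mu(\kappa(\widehat H_\tau)-k)\lesssim U_w(\tau)$. This settles Step 1, since $\mu=0$ at $\tau=0$ and $\mu\ge2\Delta$ at $\tau=\Delta$.

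Let $t_e^-$ and $t_e^+$ be the times at which $e$ becomes tight in the two runs of Step 2. Sort the edges by $\min(t_e^-,t_e^+)$. The runs are in the same state except at times between $\tau^-$ and $\tau^+$, or between some $t_f^-$ and $t_f^+$. Rates differ by at most 2 and are at least $1/n$. Hence
$$|t_e^+-t_e^-|\le2n\Bigl(\tau^+-\tau^-+\sum_{f\text{ before }e}|t_f^+-t_f^-|\Bigr).$$
By induction, the states differ on a set of measure at most $(2n+1)^{n^2}(\tau^+-\tau^-)\le\Delta/n$.

Bubble sort preserves common prefixes, so every ordering in Step 3 fits $\tau^-$. For the last ordering, the objectives defined by the two runs differ by $O(\Delta)$, and so do the two values of $\mu k$.

Put $\mu=2w\tau^-$ and $U=\max(U_w(\tau^-),U_w(\tau^+))$. Consecutive objectives in Step 3 differ by $O(\Delta)$. By Lemmas 5.2 and 5.3, every graph in Step 4 has value $\lesssim\mu k+U$ under some convex combination of objectives for $\tau^-$.

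Each of these graphs contains a set $E\cap E'$. We check that one doubled edge restores all demands. Only pairs separated in $X-f$ can be disconnected. Let $(u,v)$ and $(u',v')$ be such pairs, with $u,u'$ on the same side. The $u$–$u'$ path in $X-f$ lies in the union of their two $X$-paths, and also in the union of their two $X'$-paths. So it lies in $E\cap E'$, as does the $v$–$v'$ path. Joining one such pair therefore joins all of them.

By Lemma 5.1, every repaired graph satisfies $d(\widehat H)+\mu(\kappa(\widehat H)-k)\lesssim U$. Along the sequence, $\kappa(\widehat H)$ passes from above $k$ to at most $k$ in steps of size $O(1)$. Some graph thus has $k-O(1)\le\kappa(\widehat H)\le k$. Since $\mu=O(\Delta)$, its length is $\lesssim U$. ∎

### 5.2 Charging the tours

We treat repeated occurrences of a vertex or edge on a tour as distinct. The two longest edges of a tour $C$ are its *top edges*. Let $m(C)$ be the total length of its other edges, and let $r_C=\max_{v\in C}r_v$.

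If $r_C>0$, both top edges have length at least $r_C$. To see this, take $v$ with $r_v=r_C$. Its component under the demand pairs and the edges shorter than $r_C$ is light. The tour is heavy, so it crosses the boundary of this component twice, and no virtual edge crosses it.

An edge of $C$ is *crossing* while its ends lie in different moats, and *closed* afterwards. The crossing edges cut $C$ into *arcs*. An arc is *driven* if $t<\tau$ or it lies in an open moat. At each time we place charges, each at unit rate, as follows.

- In each of the two directions along $C$, a driven arc charges the edge that follows its last vertex, at that vertex.
- In each direction, any other arc that has a live vertex charges the edge that follows its last live vertex, at that vertex.
- If no edge of $C$ is crossing and $t<r_C/w$, each top edge is charged once.

Let $\Xi_e$ be the total charge on $e$. Every arc with an awake vertex places two charges. If no edge is crossing, then $n_C(t)\le1$, and $n_C(t)=0$ for $t\ge\max(\tau,r_C/w)$. Therefore
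$$I(C)\le\sum_{e\in C}\Xi_e. \tag{4}$$

Let $Y_e$ be the charge on $e$ while it is crossing. Only growing ends are charged, so $Y_e\le d_e$. This includes virtual edges, which close by time $\theta$.

Under the first two rules, a closed edge is charged only at a live end whose other end is not live, and only when $t\ge\tau$. By (1), under all three rules a closed edge is charged at rate at most 1, and only while $t<\min(d_e,r_C)/w$.

Define the *slack* $s_e=(1/2+1/w)d_e-\Xi_e$. Define the *idleness* $\lambda_e(t)$ of a crossing edge as half the number of its uncharged ends. For a closed edge, it is 1 if the edge is uncharged and 0 otherwise.

**Lemma 5.5.** *We have $s_e\ge0$. If $s_e<(1/w-1/2)d_e$, then $e$ closes by time $d_e/2+s_e$, and $\int_0^{d_e/w}\lambda_e\le s_e$.*

*Proof.* Let $e$ close at time $\bar t$. If $\bar t\ge d_e/w$, then $\Xi_e=Y_e\le d_e$, so $s_e\ge(1/w-1/2)d_e$. Otherwise,
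$$\int_0^{\bar t}\lambda_e=\bar t-\frac{Y_e}2,\qquad\int_{\bar t}^{d_e/w}\lambda_e=\frac{d_e}w-\bar t-(\Xi_e-Y_e).$$
Adding gives $s_e=(d_e-Y_e)/2+\int_0^{d_e/w}\lambda_e$. This and the first identity imply all the claims. ∎

**Corollary 5.6.** *We have $U_w(\tau)\le2D-w\sum_es_e$. If all radii are 0, then Sweep$(4/3)$ returns a solution of length $\lesssim\frac53d(H^*)$.*

*Proof.* The first claim follows from (4). If all radii are 0, no closed edge is charged. Then $I(C)\le d(C)$ and $U_{4/3}(\tau)\le\frac53D$. Apply Lemma 5.4. ∎

### 5.3 Going below two

Consider any run with $w=4/3$ and any run with $w=3/2$; their values of $\tau$ may differ. Let $s'_e$ and $s_e$ be the slacks in the first and second run, with totals $S_1$ and $S_2$. Put $M=\sum_Cm(C)$.

**Lemma 5.7.** $M\le16S_1+247S_2$.

*Proof.* Call an edge *loose* if $s_e\ge d_e/13$, and *firm* otherwise. Split $S_2=S_{\rm loose}+S_{\rm firm}$ accordingly. The loose edges have total length at most $13S_{\rm loose}$. An edge with $s'_e\ge d_e/4$ has length at most $4s'_e$.

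It remains to consider a firm non-top edge $e=vx$ with $s'_e<d_e/4$. Name its ends so that $r_v\ge r_x$.

In the first run, $e$ receives charge at least $d_e/4-s'_e>0$ after closing. All of it arrives during $[3r_x/4,\,3d_e/4)$. Hence $r_x\le\frac23d_e+\frac43s'_e$.

From now on we work in the second run. Put $t_0=\frac49d_e+\frac89s'_e$, so that $t_0\ge r_x/w$. By Lemma 5.5, $e$ is charged only before time $2d_e/3$, and after closing it is charged only at $v$. So its charge at $x$ is at least $\Xi_e-2d_e/3=d_e/2-s_e$.

Let $K_e$ be the set of times after $t_0$ at which $e$ is charged at $x$. Its measure is at least $d_e/2-s_e-t_0$, that is,
$$d_e\le18|K_e|+18s_e+16s'_e. \tag{5}$$
At a time $t\in K_e$, the edge $e$ is crossing, and the arc of $x$ is driven because $t>r_x/w$. This arc also charges the crossing edge $g(t)$ at its other end.

*Case 1: $g(t)$ is loose for all $t\in K_e$.* At any given time, an end of an arc determines the opposite end. So, summing over the edges $e$ in this case,
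$$\sum_e|K_e|\le\sum_{g\text{ loose}}Y_g\le13S_{\rm loose}.$$
By (5), these edges have total length at most $234S_{\rm loose}+\sum_e(18s_e+16s'_e)$.

*Case 2: $g=g(t)$ is firm for some $t\in K_e$.* Fix such a $t$. By Lemma 5.5, $\frac49d_e<t<\frac{15}{26}d_g$. Thus $d_g/w>\frac{208}{405}d_e$.

After closing, $e$ is charged for a duration of at least $d_e/6-s_e$, all before time $2d_e/3$. Let $P_e$ be the set of those times that precede $\frac{208}{405}d_e$. Then $|P_e|\ge\frac{11}{810}d_e-s_e$, so
$$d_e\le74(|P_e|+s_e).$$

Let $t'\in P_e$. At time $t'$ the arc containing $e$ is not driven, and $v$ is its last live vertex in the direction of $x$. Since $t'>t$, this arc contains the arc that $x$ had at time $t$.

If $g$ is still crossing, it bounds the arc in this direction, and its end there is uncharged. If $g$ is closed, both its ends lie beyond $v$ in the arc, so $g$ is uncharged.

The edge $g$, the time $t'$, and the direction together determine $e$. Thus each $e$ can be assigned its own idleness of $1/2$ on $g$ at each time of $P_e$. These times precede $d_g/w$, so Lemma 5.5 gives $\sum_e|P_e|\le2S_{\rm firm}$. The edges in this case have total length at most $148S_{\rm firm}+74\sum_es_e$.

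Altogether, $M\le16S_1+247S_{\rm loose}+222S_{\rm firm}$. ∎

Lemma 5.7 gives a gain unless nearly all the length is on top edges. Removing the top edges of a tour leaves two walks, its *sides*. Call the tour a *dumbbell* if its sides are vertex-disjoint, both are light, and no demand pair joins them.

**Lemma 5.8.** *Let $w=4/3$. If $C$ has no virtual edge and is not a dumbbell, then $I(C)\le d(C)+\frac74m(C)$.*

*Proof.* For a tour without edges this follows from (4). Otherwise write $m=m(C)$. The non-top edges receive total charge at most $\frac54m$.

Suppose the sides share a vertex or are joined by a demand pair. Then $r_C\le m$, so each top edge receives at most $\frac34m$ after closing. By (4), $I(C)\le(d(C)-m)+\frac32m+\frac54m$, as claimed.

In the remaining case some side is heavy, and its vertices have radius at most $m$. Let $b$ be the length of the shorter top edge, so that $r_C\le b\le(d(C)-m)/2$.

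Consider a time $t\ge\frac34m$. Each side has diameter at most $m$. So every demand pair on $C$ shares a moat, and so do the live vertices of each side. The heavy side has live vertices only if $t<\tau$. If $b/2\le t<\tau$, the two sides share a moat. Hence
$$2\int_{3m/4}^\infty n_C-2\tau\le2\max(\tau,\tfrac34b)+2\min(\tau,\tfrac12b)-2\tau\le\tfrac32b .$$

At earlier times, $2n_C(t)$ is at most 4 plus the rate of charge on the non-top edges. Therefore
$$I(C)\le\tfrac32b+3m+\tfrac54m\le\tfrac34d(C)+\tfrac72m.$$
Averaging this with $I(C)\le\frac54d(C)$ proves the claim. ∎

**Theorem 5.9.** *If all edges of $H^*$ have length at most $\theta$, the cell algorithm returns a solution of length $\lesssim(2-1/4700)\,d(H^*)$.*

*Proof.* Take the two runs given by Lemma 5.4, and let $G_1=2D-U_{4/3}$ and $G_2=2D-U_{3/2}$. Corollary 5.6 and Lemma 5.7 give $G_1,G_2\ge0$ and
$$M\le12G_1+\tfrac{494}3G_2. \tag{6}$$

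A tour contributes $\frac53d(C)-\frac43I(C)\ge0$ to $G_1$. At most $q$ tours have virtual edges. Each of them has $d(C)\le m(C)+4\theta$, so it satisfies the bound of Lemma 5.8 up to an additive $\theta$. Hence
$$G_1\gtrsim\sum_{C\text{ not a dumbbell}}\bigl(\tfrac13d(C)-\tfrac73m(C)\bigr). \tag{7}$$

Now consider the third solution. Deleting the longest edge and the virtual edges of each tour gives a feasible choice for $Z$. By Fact 3.2, $2d(Z)\le\frac32(D+M)$.

In the modified instance all radii are 0. Build a solution for it from $H^*$ by replacing each dumbbell with its two doubled sides and adding two copies of $Z$. Every component is heavy. So it contains a tour that is not a dumbbell, or at least two sides of dumbbells. There are therefore at most $k$ components.

Undoing the modification costs at most $2d(Z)$. By Corollary 5.6, the third solution has length
$$\lesssim\tfrac32(D+M)+\tfrac53\Bigl(\sum_{\text{dumbbells}}2m(C)+\sum_{\text{others}}d(C)\Bigr).$$
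Write this bound as $2D-G_3$, so that
$$G_3=\sum_{\text{dumbbells}}\bigl(\tfrac12d(C)-\tfrac{29}6m(C)\bigr)-\sum_{\text{others}}\bigl(\tfrac76d(C)+\tfrac32m(C)\bigr).$$
By (7), $G_3+5G_1\gtrsim\frac12D-\frac{79}6M$. Substituting (6),
$$\tfrac12D\lesssim163\,G_1+2169\,G_2+G_3 .$$
Hence $\max_iG_i\gtrsim D/4666$, and the theorem follows. ∎

### 5.4 Reduction to cell instances

Given $R>0$ and a list of balls of radius at most $3R$, we partition an $n$-point metric, $n\ge2$, into cells as follows. First remove the listed balls in turn. Then, while points remain, choose one, draw $\rho$ from the exponential distribution of rate $\beta=2\ln n/R$, and remove the remaining points within distance $\min(\rho,R)$ of it. Each removed set is a cell, of diameter at most $6R$.

**Lemma 5.10.** *Let $F$ be an edge multiset with $d(F)\le KR$. For some list of at most $4K$ balls, with probability at least $n^{-2K}/4$, at most $4K^2$ edges of $F$ join different cells.*

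*Proof.* Call $v$ *dense* if the edges of $F$ with an end within distance $R$ of $v$ have total length greater than $R/2$. A maximal set of dense points at pairwise distances greater than $2R$ has size at most $4K$. Around each of them, by averaging, some radius in $[2R,3R]$ cuts at most $K$ edges. List these balls. They cover all dense points.

Suppose $j$ points remain, and let $F'$ consist of the edges of $F$ with both ends among them. We show by induction that no edge of $F'$ is cut with probability at least $(1-1/n)^je^{-\beta d(F')}$.

Let $B\subseteq[0,R]$ be the set of radii at which the next ball cuts an edge of $F'$. Its center is not dense, so $|B|\le R/2$. For $\rho\in[0,R]\setminus B$, the edges of $F'$ inside the ball have total length at least $|B\cap[0,\rho]|$. The induction step follows from
$$\int_{[0,R]\setminus B}\beta e^{-\beta(\rho-|B\cap[0,\rho]|)}\,d\rho=1-e^{-\beta(R-|B|)}\ge1-\frac1n .$$
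Finally, $(1-1/n)^ne^{-\beta KR}\ge n^{-2K}/4$. ∎

*Proof of Theorem 4.1.* Let $F$ be an optimal set of tours, of length $\mathrm{OPT}$. If $\mathrm{OPT}=0$, the classes of coincident items give an optimal solution. Otherwise, guess $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT}]$ among powers of two. For a small constant $\varepsilon>0$, put
$$\Delta=\varepsilon\Lambda,\qquad K=\lceil6/\varepsilon\rceil,\qquad q=4K^2,\qquad\theta=\varepsilon\Lambda/q.$$
Every guess ranges over polynomially many possibilities, and we try them all.

*Short edges.* Give each item weight 1. Guess the at most $q/\varepsilon$ edges of $F$ that are longer than $\theta$. Subdivide each into pieces of length at most $\theta$, and extend the metric by shortest paths. Each new vertex has weight 0 and joins the color class of an end of its edge. New vertices are shortcut at the end. We may now assume that all edges of $F$ have length at most $\theta$.

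*Cells and markers.* Apply Lemma 5.10 with $R=\Delta/6$, guessing the balls, and suppose it succeeds. Guess the multiset $Q$ of at most $q$ edges of $F$ between cells. Then $F-Q$ consists of uncut tours and $|Q|$ paths, some of which may be single vertices.

On each path, guess a sequence of *markers* that includes both ends, with consecutive markers at most $2\theta$ apart along the path. In total, $\Lambda/\theta+2q$ markers suffice. Every vertex of a path is within $\theta$ of a marker on that path. For a vertex $v$, let $\nu(v)$ be the nearest marker in its cell, provided one lies within distance $\theta$.

Start from $H^*=F-Q$. While two components containing markers can be joined by one or two edges within a cell, each of length at most $\theta$, add two copies of these edges. This adds length at most $4q\theta$. Guess the partition of the markers into *groups* according to the components of the final $H^*$.

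*The cell instance.* The portal pairs are the pairs of ends of the paths, and each portal gets weight $\ell$. Thus $T=\mathrm{odd}(Q)$. The bound on the number of components is $\min(k+q,n)$.

Call a color class *scattered* if $\nu$ is defined on all of it and takes values in more than one group. The demand pairs are:

- all pairs of markers in the same group;
- the pairs $(v,\nu(v))$ for $v$ in a scattered class;
- all pairs within any other class.

We check that $H^*$ connects these pairs. If $v$ lies on a cut tour, then $\nu(v)$ exists. It lies in the component of $v$, since otherwise the joining would have continued. This covers every class on a cut tour, scattered or not.

A class on an uncut tour lies in one component of $H^*$. It is not scattered, since otherwise two edges $u\nu(u)$ and $v\nu(v)$ would join different groups.

Every component of $H^*$ contains a portal or an uncut tour, so it is heavy. There are at most $k+q$ components, and $\mathrm{odd}(H^*)=T$. Thus $H^*$ is a solution whose edges have length at most $\theta$.

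*Lifting a solution.* Let $H$ be the output of the cell algorithm. In $H+Q$, all degrees are even and all markers of each cut tour are connected. Hence every color class is connected.

There are at most $k+q$ components. Under the true weights, only those containing portals can be light, and there are at most $2q$ of them.

While some component is light, an edge of $F$ leaves it. While there are more than $k$ components, an edge of $F$ joins two of them. So adding at most $3q$ doubled edges, each the shortest available for its purpose, restores feasibility at cost at most $6q\theta$.

By Theorem 5.9, the final length is at most
$$\Bigl(2-\frac1{4700}\Bigr)\bigl(\mathrm{OPT}-d(Q)\bigr)+d(Q)+O(\Delta+q\theta)\le\Bigl(2-\frac1{4700}+O(\varepsilon)\Bigr)\mathrm{OPT}.$$
For a sufficiently small absolute constant $\varepsilon$, this is at most $1.9998\,\mathrm{OPT}$.

If every color class has at least $\ell$ items, then demand pairs link every vertex to a whole class or to a portal. All radii are then 0, and Corollary 5.6 gives the factor $5/3+O(\varepsilon)$.

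We repeat the random partition $n^{O(K)}$ times to obtain the stated probability. Each draw chooses among at most $n$ balls, so polynomially many bits of precision suffice. We discard guesses that yield an invalid instance or an infeasible output, and keep a single tour through all items as a fallback. ∎

## 6 CONCLUSIONS

The metric balanced traveling $k$-salesperson problem, with the sum objective, has a randomized polynomial-time approximation with factor below 2. The factor is $5/3+\varepsilon$ when every order meets the size bound by itself. We have not optimized the constant 1.9998. It remains open whether $5/3$ is attainable for all $\ell$, and whether the random partition, the only randomized step, can be avoided.
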